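# When Do Variational Autoencoders Have Zero Approximation Error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational autoencoder (VAE) approximates its posterior by a Gaussian. For smooth data and unlimited capacity, the resulting error is known to vanish as the decoder noise $\sigma$ goes to zero. We determine exactly when this happens, for compactly supported distributions on $\mathbb R^d$ and isotropic Gaussian decoders. With a learned prior, the gap between the best variational bound and the best log-likelihood vanishes if and only if the data are *locally Gaussian*: seen through a Gaussian window of width $\sigma$ around a typical datapoint, they approach possibly degenerate Gaussians. The rank of these Gaussians gives the number of latent dimensions required. Under a mild condition that excludes near-atoms, the same characterization holds for the standard normal prior with diagonal encoders. We also show that the error stays bounded away from zero on Ahlfors regular data of non-integer dimension. For data with positive and finite lower and upper $s$-dimensional densities, an error that is summable over dyadic $\sigma$ forces $s$ to be an integer and the data to lie on countably many $C^1$ manifolds.

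*Keywords:* variational autoencoders, approximation error, manifold hypothesis, tangent measures

## 1 Introduction

A variational autoencoder [1, 2] explains a datapoint as the output of a decoder, applied to a latent variable, plus Gaussian noise of size $\sigma$. Training maximizes a lower bound on the log-likelihood, the ELBO. This bound is tight only when the posterior of the latent variable equals the Gaussian that the encoder proposes. The Gaussian encoder therefore has a price, and the price may remain even with unlimited data, unlimited capacity and perfect optimization.

When is the price zero? Doersch [3] observed that many decoders generate the same distribution, so it is enough for one of them to have Gaussian posteriors. He asked whether such a decoder always exists, and he gave a positive answer, in the limit $\sigma\to0$, for smooth positive densities on the line. Dai and Wipf [4] extended this to positive densities on $\mathbb R^d$, using full encoder covariances. They also treated manifolds diffeomorphic to $\mathbb R^r$, where the posterior mismatch can be made to vanish while the likelihood diverges.

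Much less is known in the other direction. Shekhovtsov, Schlesinger and Flach [5] showed that an exactly tight ELBO forces a linear decoder. Their approximate version concerns finite spaces with probabilities bounded below, and they point out that the limit $\sigma\to0$ escapes it. To our knowledge, no condition on the data has been shown to be *necessary* in this limit. The difficulty is the freedom available to the model. The decoder can be discontinuous, the prior can be anything, and the latent dimension can grow as $\sigma$ shrinks.

This paper gives a necessary and sufficient condition for compactly supported data. Theorem 1 treats learned priors and needs no further assumption on the data. Theorem 3 treats the standard prior under a mild extra condition. The main contribution is the necessity. Earlier work assumes that the data lie on a manifold and concludes that VAEs are accurate. Theorem 2 reverses this implication for data with a well-defined dimension: if the error decays summably, then the data must lie on countably many manifolds. The main text explains the ideas, and the appendices contain the proofs.

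### 1.1 Preliminaries: Approximation Error

Let $P$ be a probability measure on $\mathbb R^d$ with compact support, scaled to lie in $[0,1)^d$, and let $X\sim P$. We do not assume that $P$ has a density.

A VAE with $k$ latent dimensions has a prior $\Pi$ on $\mathbb R^k$, a decoder $\mathcal N(f(z),\sigma^2I)$, and an encoder $Q_x=\mathcal N(\mu(x),\Sigma(x))$ with $\Sigma(x)$ positive definite. "Unlimited capacity" means that $f,\mu,\Sigma$ may be any Borel functions. Our lower bounds therefore apply to every network architecture, while our upper bounds say nothing about network size.

Write $\kappa_\sigma(u)=e^{-|u|^2/2\sigma^2}$. Let $\nu$ be the law of $f(z)$ for $z\sim\Pi$. Up to a normalizing constant, which will cancel, the model's density is $p_\nu=\kappa_\sigma*\nu$. If $\Pi_x$ denotes the true posterior and $\mathcal D$ the Kullback–Leibler divergence, then

$$\mathrm{ELBO}(x)=E_{z\sim Q_x}[\log\kappa_\sigma(x-f(z))]-\mathcal D[Q_x\|\Pi]=\log p_\nu(x)-\mathcal D[Q_x\|\Pi_x].\tag{1}$$

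What should we compare this with? On low-dimensional data, even models of the wrong distribution can have likelihoods that diverge as $\sigma\to0$ [4, 6]. So, following [5, 7], we compare with the best likelihood available at the same $\sigma$:

$$\mathcal L_\sigma=\sup_\nu E\log p_\nu(X),\qquad \text{error}=\mathcal L_\sigma-E\,\mathrm{ELBO}(X).\tag{2}$$

The supremum is over all probability measures. The error is small exactly when the decoder nearly maximizes the likelihood and the encoder nearly matches its posterior. These are the two requirements in Doersch's question.

Let $\Delta_k(\sigma)$ be the infimum of the error over VAEs with $k$ latent dimensions, allowing any prior and full covariances. Let $\Delta(\sigma)=\inf_k\Delta_k(\sigma)$. Let $\Delta_k^{\rm std}(\sigma)$ be the infimum when $\Pi=\mathcal N(0,I)$ and $\Sigma$ is diagonal. Thus $0\le\Delta\le\Delta_k\le\Delta_k^{\rm std}$.

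## 2 Locally Gaussian Distributions

### 2.1 Setting up the condition

Suppose that we add noise of size $\sigma$ to a datapoint and observe $x$. The posterior of the clean point $X'$ is proportional to $\kappa_\sigma(x'-x)P(dx')$. Let $W_{x,\sigma}$ be the resulting law of $(X'-x)/\sigma$. We call it the *window* at $x$. It depends only on the data.

Let $\mathcal G_k$ be the set of Gaussians on $\mathbb R^d$ whose covariance has rank at most $k$, including point masses.

**Definition.** $P$ is *locally Gaussian of rank at most $k$* if the Prokhorov distance from $W_{X,\sigma}$ to $\mathcal G_k$ tends to zero in probability as $\sigma\to0$. When $k=d$ we simply say that $P$ is *locally Gaussian*.

For a density on a smooth surface, the window converges to a standard Gaussian on the tangent plane. On the middle-thirds Cantor set, it shows gaps at every scale.

### 2.2 Characterizing zero error

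**Theorem 1.** *Let $P$ be compactly supported and let $k\ge1$. As $\sigma\to0$:*

*(a) $\Delta(\sigma)\to0$ if and only if $P$ is locally Gaussian.*

*(b) $\Delta_k(\sigma)\to0$ if and only if $P$ is locally Gaussian of rank at most $k$.*

*In both "if" statements, the encoder covariance can be taken diagonal.*

In particular, full covariances do not enlarge the class of distributions with vanishing error. Neither does using more than $d$ latent dimensions.

### 2.3 Interpreting the theorem

#### 2.3.1 Why the encoder constrains the data

How can an assumption about the latent space say anything about $P$, when $f$ is arbitrary? Take two datapoints $x,x'$ at distance of order $\sigma$. The log-ratio of their true posteriors is $(x'-x)\cdot f(z)/\sigma^2$ plus a constant. The log-ratio of two Gaussians is a quadratic polynomial in $z$. So if the error is small, then $f$ is nearly quadratic where the encoder puts its mass. The exact form of this comparison underlies [5, 8].

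To use the approximate form, we zoom in at a typical point and pass to a limit, as in Preiss's theory of tangent measures [9]. The latent spaces need not converge, but the posterior law of $f(z)$ does. Its limit is a limit of quadratic forms in Gaussian variables, and a counting argument shows that it has all exponential moments. Such a law must be Gaussian.

This identifies the local shape of $\nu$, which matches $P$ up to displacements of order $\sigma$. Running the argument again with much smaller noise, at the same zoom, identifies the local shape of $P$.

#### 2.3.2 Why the condition is enough

For the converse, we cover most of the data by small cubes and use a nearly linear VAE on each one. Linear VAEs are exact on Gaussian data [10], and using one VAE per chart is an established idea [11]. What needs proof is that the combination comes within $o(1)$ of *every* competing decoder. We certify this with the dual bound of rate-distortion theory [12], which has also been used for integer-dimensional sources [13].

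#### 2.3.3 VAEs and the manifold hypothesis

Write $B(x,\rho)$ for the closed ball. We call $P$ *Ahlfors $s$-regular* if $P(B(x,\rho))/\rho^s$ lies between two positive constants for all $x$ in the support and all $\rho\le1$. For an integer $s$, we call $P$ *$s$-rectifiable* if it is carried by countably many $s$-dimensional $C^1$ manifolds and is absolutely continuous with respect to $s$-dimensional Hausdorff measure.

**Theorem 2.** *Let $P$ be compactly supported and let $0<s\le d$.*

*(a) If $P$ is Ahlfors $s$-regular and $s$ is not an integer, then $\liminf_{\sigma\to0}\Delta(\sigma)>0$.*

*(b) Suppose that, for $P$-almost every $x$,*
$$0<\liminf_{\rho\to0}\frac{P(B(x,\rho))}{\rho^s}\le\limsup_{\rho\to0}\frac{P(B(x,\rho))}{\rho^s}<\infty.$$
*If $\sum_n\Delta(2^{-n})<\infty$, then $s$ is an integer and $P$ is $s$-rectifiable.*

The assumption in (b) concerns only the masses of balls. For such data, any polynomial rate for the VAE error, or even the rate $(\log(1/\sigma))^{-2}$, forces tangent planes to exist almost everywhere.

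## 3 Standard Variational Autoencoders

A learned prior can place different pieces of the data far apart in the latent space. The prior $\mathcal N(0,I)$ has no such empty regions. The tail of an encoder then reaches codes that belong to distant datapoints, and each such mistake costs about $1/\sigma^2$.

Gaussian tails are light, so a weak assumption controls this effect. We say that $P$ is *spread out* if, for some $\gamma>1/2$ and $C_0<\infty$,

$$E\left[\frac{P(B(X,h))}{P(B(X,\rho))}\right]\le \frac{C_0}{(\log(\rho/h))^{\gamma}}\qquad\text{for all }0<h<\rho\le1.\tag{3}$$

For Ahlfors $s$-regular data with $s>0$, the left side is $O((h/\rho)^s)$, which is far smaller than required.

**Theorem 3.** *Let $P$ be compactly supported and let $k\ge1$.*

*(a) If $P$ is spread out, then $\Delta^{\rm std}_k(\sigma)$ stays bounded as $\sigma\to0$. It tends to zero if and only if $P$ is locally Gaussian of rank at most $k$.*

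*(b) If $P$ has an atom but is not a point mass, then the best error with prior $\mathcal N(0,I)$ tends to infinity as $\sigma\to0$. This holds even with full covariances and unrestricted latent dimension.*

Finitely supported distributions are locally Gaussian, so (b) shows that the hypothesis in (a) cannot simply be dropped. We do not know the weakest hypothesis that could replace (3).

## 4 Examples

### 4.1 Densities and manifolds

If $P$ is $r$-rectifiable, then at almost every point it has a finite positive $r$-dimensional density and a flat blow-up [14, Chapter 16]. Its windows converge to standard Gaussians on $r$-planes. Hence $\Delta_k\to0$ if and only if $k\ge r$. Fewer dimensions fail even though a measurable decoder with $k=1$ can generate $P$ exactly.

A bounded, compactly supported density on $\mathbb R^d$ is spread out, because $P(B(X,h))=O(h^d)$ and a covering argument gives $E[1/P(B(X,\rho))]=O(\rho^{-d})$. So the standard diagonal VAE has vanishing error on it when $k\ge d$, with no smoothness assumption.

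Locally Gaussian distributions need not be rectifiable. There are singular measures on the line whose blow-ups are uniform almost everywhere [9, 15], and Theorem 1 applies to them too.

### 4.2 Biased digits

Let the binary digits of $X$ be independent, each equal to 1 with probability $1/3$. The distribution function is continuous and strictly increasing, so the inverse-CDF decoder of [3] is available. Nevertheless $\Delta(\sigma)\not\to0$.

To see this, use the notation of Appendix A with $\sigma=2^{-n}$. Each grid cell carries a scaled copy of $P$. By (4), $E[(\kappa_\sigma*P)(X)/P(S(X))]$ is bounded. So, with probability at least $1/2$, the zoom $T_{X,\sigma}P$ dominates a fixed multiple of a translate of $P$ by at most 1. If $P$ were locally Gaussian, then (5) and Lemma 2 would give a generalized Gaussian with the same property. But $P$ is singular and has no atoms, while a generalized Gaussian on the line either has a density or is a point mass.

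### 4.3 Fractals and training sets

The natural measures on the middle-thirds Cantor set and the Sierpiński triangle are Ahlfors regular of non-integer dimension. By Theorems 2(a) and 3(a), their optimal error stays between two positive constants as $\sigma\to0$, with either kind of prior.

For the empirical distribution of a fixed training set with at least two distinct points, the prior is decisive. The optimal error tends to zero with a learned prior and to infinity with the standard one.

## A Proof that zero approximation error forces the data to be locally Gaussian

Throughout the appendices, $C$ denotes a constant that depends only on $d$, and on the constants in (3) when (3) is assumed. Subscripts show any further dependence.

### A.1 Writing the error as a measure

The bound $c\le1$ below is the classical optimality condition for mixtures [12, 16].

**Lemma 1.** *Fix $\sigma$. The supremum in (2) is attained at some $\nu^*$. Put $\lambda=P/p_{\nu^*}$ and $c=\kappa_\sigma*\lambda$. Then $c\le1$ everywhere. For any VAE, put $t=p_\nu/p_{\nu^*}$ and $D(x)=\mathcal D[Q_x\|\Pi_x]$. Then*
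$$\eta=(D+t-1-\log t)\,P+(1-c)\,\nu$$
*is a nonnegative measure whose total mass is the error.*

*Proof.* Projecting $\nu$ onto the convex hull of the support of $P$ cannot decrease the likelihood, so a maximizer exists by compactness. Differentiating along $(1-\epsilon)\nu^*+\epsilon\delta_y$ gives $c(y)\le1$. By Fubini, $\int c\,d\nu=E\,t(X)$. Hence the mass of $\eta$ is $E[D-\log t]$, which is the error by (1). ∎

We call $\eta$ the *error measure* of the VAE.

### A.2 Zooming in

Put $w(u)=(1+|u|)^{-d-1}$ and $\|m\|=\int w\,dm$. Convergence of measures means vague convergence unless stated otherwise. Each set $\{\|m\|\le K\}$ is compact and metrizable. On such a set, $m\mapsto\int\psi\,dm$ is continuous whenever $\psi$ is continuous and $\psi=o(w)$ at infinity.

Define the zoom of a measure $m$ by
$$(T_{x,\sigma}m)(F)=\frac{m(x+\sigma F)}{(\kappa_\sigma*P)(x)}.$$
Then $W_{x,\sigma}=\kappa_1\cdot T_{x,\sigma}P$.

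Let $S(x)$ be the cell containing $x$ in the grid of side $\sigma$. Summing over cells gives
$$\sup_yE\left[\frac{w((X-y)/\sigma)}{P(S(X))}\right]\le C.\tag{4}$$
Since $(\kappa_\sigma*P)(x)\ge e^{-d/2}P(S(x))$, Fubini gives, for every finite measure $m$,
$$E\|T_{X,\sigma}m\|\le C\,m(\mathbb R^d).\tag{5}$$

A *generalized Gaussian* is a measure which, in some orthonormal affine coordinates, has the form
$$a\cdot\mathrm{Leb}^r\otimes\bigotimes_{i>r}\mathcal N(0,v_i),\qquad a>0,\quad 0\le r\le d,\quad v_i\ge0.$$
Its *rank* is $r+\#\{i:v_i>0\}$.

**Lemma 2.** *Let $0<\|m\|<\infty$, $\tau>0$ and $u\in\mathbb R^d$. Then $\kappa_\tau(\cdot-u)\,m$ is a multiple of a Gaussian if and only if $m$ is a generalized Gaussian. The two ranks agree.*

*Proof.* The "if" part is immediate. Conversely, $m$ has a density on an affine subspace, and in suitable orthonormal coordinates this density is proportional to $\exp\sum_i(\alpha_iy_i^2+\beta_iy_i)$. Since $\|m\|<\infty$, we must have $\alpha_i\le0$, and $\beta_i=0$ whenever $\alpha_i=0$. Now complete the squares. ∎

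### A.3 Limits of quadratic polynomials

The next lemma follows from Sevastyanov's description of the limits of Gaussian quadratic forms [17]. We include a proof.

**Lemma 3.** *Let $F_n$ be real polynomials of degree at most two in Gaussian vectors of arbitrary dimensions, and suppose that $F_n\to F$ in law. Then $EF_n^2$ is bounded. If $Ee^{aF}<\infty$ for all real $a$, then $F$ is Gaussian, possibly constant.*

*Proof.* Hypercontractivity gives $EF_n^4\le81(EF_n^2)^2$. The Paley–Zygmund inequality and tightness then bound $EF_n^2$. By hypercontractivity again, every moment is bounded.

Diagonalize, with independent standard normals $\xi_j$ and with $|\alpha_{n1}|$ maximal:
$$F_n=b_n+\sum_j\big[\alpha_{nj}(\xi_j^2-1)+\beta_{nj}\xi_j\big].$$
Along a subsequence, $\alpha_{n1}\to\alpha$, $\beta_{n1}\to\beta$, and the sum of the other terms converges in law. So $F$ is distributed as $\alpha(\xi_1^2-1)+\beta\xi_1$ plus an independent variable. If $\alpha\ne0$, then $Ee^{F/\alpha}=\infty$. Hence $\alpha=0$.

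For $p\ge3$, the $p$-th cumulant of $F_n$ is
$$\sum_j\big[2^{p-1}(p-1)!\,\alpha_{nj}^p+2^{p-3}p!\,\alpha_{nj}^{p-2}\beta_{nj}^2\big]=O(|\alpha_{n1}|^{p-2})\to0.$$
All cumulants of $F$ of order at least three therefore vanish. ∎

### A.4 Rigidity

For the next two lemmas, fix points $x_n$ and scales $\sigma_n$, and write $T_n=T_{x_n,\sigma_n}$. Assume that $m_n=T_nP$ has bounded norm and converges to $m$. Then $\int\kappa_1\,dm=1$, so $m\neq0$.

**Lemma 4.** *Fix $\tau\in(0,1]$. Suppose that there are VAEs with noise $\tau\sigma_n$ whose error measures satisfy $\|T_n\eta_n\|\to0$. Then $m=\int K_y\,\nu(dy)$, where $\nu$ is a generalized Gaussian and the $K_y$ are probability measures satisfying*
$$\int e^{a\cdot(u-y)}K_y(du)\le e^{\tau^2|a|^2/2}\qquad\text{for all }a\in\mathbb R^d.\tag{6}$$
*If all these VAEs have $k$ latent dimensions, then $\nu$ has rank at most $k$.*

*Proof.* Use the coordinate $u=(x-x_n)/\sigma_n$. Let $\nu_n$ be the zoom by $T_n$ of the law of the $n$-th decoder's output. Let $\lambda_n,c_n,t_n$ be the objects of Lemma 1 written in this coordinate, with no change in the mass of $\lambda_n$. Then
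$$c_n=\kappa_\tau*\lambda_n\le1,\qquad(\kappa_\tau*\nu_n)\,\lambda_n=t_n\,m_n.\tag{7}$$

*Step 1: compactness.* By (7), $\lambda_n$ gives mass at most $C_\tau$ to every unit ball. So $\|\lambda_n\|$ is bounded, and there is an $R$, independent of $n$ and $y$, such that
$$\int_{|u-y|>R}\kappa_\tau(u-y)\lambda_n(du)\le1/4.$$
If $c_n(y)\ge1/2$, the integral over $|u-y|\le R$ is therefore at least $1/4$. Considering also the case $c_n(y)<1/2$, we obtain for every $y$
$$w(y)\le2(1-c_n(y))w(y)+C_\tau\int w(u)\kappa_\tau(u-y)\lambda_n(du).$$
Integrating against $\nu_n$ gives $\|\nu_n\|\le2\|T_n\eta_n\|+C_\tau\|t_nm_n\|$.

For each $\delta>0$ we have $|t-1|\le\delta+C_\delta(t-1-\log t)$. Hence $\||t_n-1|\,m_n\|\to0$, and $\|\nu_n\|$ is bounded.

*Step 2: the limit.* Pass to a subsequence with $\nu_n\to\nu$ and $\lambda_n\to\lambda$. The convolutions with $\kappa_\tau$ converge locally uniformly. Put $c=\kappa_\tau*\lambda$. Then
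$$c\le1,\qquad(1-c)\nu=0,\qquad m=(\kappa_\tau*\nu)\lambda.$$
In particular $\nu\ne0$.

For $y$ in the support of $\nu$, define the probability measure $K_y(du)=\kappa_\tau(u-y)\lambda(du)$. Then $m=\int K_y\,\nu(dy)$. The left side of (6) equals $e^{\tau^2|a|^2/2}c(y+\tau^2a)$, which proves (6). It follows that $K_y$ has mean $y$. Since $\lambda$ and $m$ have the same support, $\nu$ is carried by the affine hull $H$ of that support.

*Step 3: comparing posteriors.* If $H$ is a point, we are done. Otherwise, choose affinely independent points $u_0,\dots,u_q$ in the support of $m$ that span $H$. Every neighborhood of $u_i$ has $m_n$-mass bounded below for large $n$, and $\|T_n\eta_n\|\to0$. So there are points $u_{i,n}\to u_i$ at which the encoder $Q_{i,n}$ and the true posterior $\Pi_{i,n}$ satisfy $\mathcal D[Q_{i,n}\|\Pi_{i,n}]\to0$.

Put $Y_n(z)=(f_n(z)-x_n)/\sigma_n$. Under $\Pi_{0,n}$, its law is proportional to $\kappa_\tau(\cdot-u_{0,n})\nu_n$. Hence $Y_n$ converges in law to a variable $Y$ whose law is proportional to $\kappa_\tau(\cdot-u_0)\nu$. By Pinsker's inequality the same holds under $Q_{0,n}$. Because $\|\nu\|<\infty$, the variable $Y$ has all exponential moments.

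Bayes' rule gives
$$\log\frac{d\Pi_{i,n}}{d\Pi_{0,n}}=\frac{(u_{i,n}-u_{0,n})\cdot Y_n}{\tau^2}+b_{i,n},$$
where the constants $b_{i,n}$ converge because $\kappa_\tau*\nu>0$. This log-ratio is tight under $\Pi_{0,n}$. Consequently, events whose $\Pi_{i,n}$-probability tends to zero also have $\Pi_{0,n}$-probability, and hence $Q_{0,n}$-probability, tending to zero.

By Pinsker's inequality, $dQ_{i,n}/d\Pi_{i,n}\to1$ in $\Pi_{i,n}$-probability. It therefore also tends to 1 in $Q_{0,n}$-probability. Define
$$F_{i,n}=\tau^2\Big(\log\frac{dQ_{i,n}}{dQ_{0,n}}-b_{i,n}\Big).$$
The chain rule for densities shows that $F_{i,n}-(u_i-u_0)\cdot Y_n\to0$ in $Q_{0,n}$-probability.

*Step 4: identifying the limit.* Each $F_{i,n}$ is a polynomial of degree at most two in $z$, and $z$ is Gaussian under $Q_{0,n}$. Applying Lemma 3 to every linear combination shows that the vector $((u_i-u_0)\cdot Y)_{1\le i\le q}$ is Gaussian. Its entries are affine coordinates on $H$, and $Y\in H$. So $Y$ is Gaussian, and $\nu$ is a generalized Gaussian by Lemma 2.

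Finally, suppose that the latent dimension is always $k$. After standardizing $z$, the coefficients of the $F_{i,n}$ are bounded by Lemma 3, so they converge along a subsequence. The law of $Y$ is then carried by a polynomial image of $\mathbb R^k$, which has Hausdorff dimension at most $k$. Hence its rank is at most $k$. ∎

**Lemma 5.** *If the hypothesis of Lemma 4 holds for every $\tau=2^{-j}$, $j\ge0$, then $m$ is a generalized Gaussian. Its rank is at most $k$ if all the VAEs have $k$ latent dimensions.*

*Proof.* Write $\nu^\tau$ for the measure given by Lemma 4. By (6), $\int|u-y|^pK_y(du)\le C_p\tau^p$ for every $p\ge1$. So $K_y$ puts half its mass within a bounded distance of $y$, and $\|\nu^\tau\|\le C\|m\|$.

For a Lipschitz function $\psi$ with compact support,
$$|\psi(u)-\psi(y)|\le C_\psi|u-y|\,(w(u)+w(y))\le2C_\psi|u-y|(1+|u-y|)^{d+1}w(y).$$
Integrating gives $\int\psi\,dm-\int\psi\,d\nu^\tau=O(\tau)$. Thus $\nu^\tau\to m$ with bounded norms, and $\kappa_1\nu^\tau\to\kappa_1m$ weakly. The sets $\mathcal G_k$ are weakly closed, so Lemma 2 completes the proof. ∎

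### A.5 The "only if" parts of Theorem 1

Suppose that $\Delta_k\to0$. Suppose also that, along some $\sigma_n\to0$, the window $W_{X,\sigma_n}$ is farther than $\epsilon$ from $\mathcal G_k$ with probability greater than $\epsilon$.

For each $j\ge0$, choose VAEs with $k$ latent dimensions and noise $2^{-j}\sigma_n$ whose errors $e_{n,j}$ tend to zero as $n\to\infty$. Let $\eta_{n,j}$ be their error measures. By (5), Markov's inequality and a union bound, there is a point $x_n$ whose window is farther than $\epsilon$ from $\mathcal G_k$ and at which
$$\|T_nP\|\le\frac{2C}{\epsilon},\qquad\|T_n\eta_{n,j}\|\le\frac{2^{j+2}C\,e_{n,j}}{\epsilon}\quad\text{for all }j\ge0.$$
Along a subsequence, $T_nP\to m$. By Lemmas 5 and 2, the windows at $x_n$ converge to $\kappa_1m\in\mathcal G_k$. This is a contradiction.

For $\Delta$, use the same argument with unrestricted latent dimensions and with $\mathcal G_d$. ∎

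## B Proof that locally Gaussian data have zero approximation error

Let $P$ be locally Gaussian of rank at most $k$. It suffices to show that every sequence $\sigma_n\to0$ has a subsequence along which the optimal error tends to zero.

By (5), we may assume that $T_{X,\sigma_n}P$ converges in law to a random measure $m$. Apply the portmanteau theorem to the closed sets
$$\Big\{\|m\|\le K,\ \int\kappa_1\,dm=1,\ \mathrm{dist}(\kappa_1m,\mathcal G_k)\le a\Big\},$$
and let $a\to0$ and then $K\to\infty$. By Lemma 2, $m$ is almost surely a generalized Gaussian of rank at most $k$.

If $P$ is spread out, then $m$ almost surely has $r\ge1$. To see this, apply (3) with radii $R\sigma_n$ and $R^2\sigma_n$. By lower semicontinuity, with $0/0=0$,
$$E\,\frac{m(|u|<R)}{m(|u|\le R^2)}\le C_0(\log R)^{-\gamma}.$$
When $r=0$, the measure $m$ is finite and the ratio tends to 1 as $R\to\infty$. So this event has probability zero.

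We now choose parameters in this order: $\epsilon\in(0,1/4)$, then $\delta\in(0,1/4)$, then $L$ large, then $n$ large. We write $\sigma=\sigma_n$.

### B.1 Tiling the data

A *tile* $A$ is a half-open cube of side $L\sigma$, in any orientation. It has centered coordinates $u\in[-L/2,L/2)^d$, measured in units of $\sigma$. It also carries parameters $r$ and $v_{r+1}\ge\dots\ge v_d\ge0$ of rank at most $k$. Let $U_A$ be $\mathrm{Leb}^r\otimes\bigotimes_{i>r}\mathcal N(0,v_i)$, restricted to the tile and normalized.

**Lemma 6.** *There is an $M$, depending on $\delta$ but not on $L$, with the following property. For all large $L$ and then all large $n$, there are finitely many disjoint tiles of positive mass, with all $v_i\le M$, that cover mass at least $1-4\delta$. The Prokhorov distance between $U_A$ and the law of $u$ under $P(\cdot\mid A)$ tends to zero as $n\to\infty$, uniformly over the tiles. If $P$ is spread out, every tile has $r\ge1$.*

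*Proof.* Let $\mathcal K$ be the set of generalized Gaussians of rank at most $k$ that can be written with $1/M\le a\le M$, with $v_i\le M$, and with coordinate origin in $B(0,M)$. If $P$ is spread out, also require $r\ge1$. This set is a continuous image of a compact parameter set. Choose $M$ so that $m\in\mathcal K$ with probability greater than $1-\delta$. Then there are sets $E_n$, of mass at least $1-2\delta$ for large $n$, on which the distance from $T_{x,\sigma}P$ to $\mathcal K$ tends to zero uniformly.

Take a grid of side $N\sigma$, where $N$ is large compared with $M$ and $L/\delta$. By averaging over shifts, we can place it so that the mass within distance $\sqrt d\,L\sigma$ of its walls is at most $\delta$.

In each grid cube $G$ that meets $E_n$, pick $x_G\in G\cap E_n$ and an element of $\mathcal K$ nearest to $T_{x_G,\sigma}P$. In the coordinates of this element, divide the slab $\mathbb R^r\times[-L/2,L/2)^{d-r}$ into cubes of side $L$. Map them back to the data space, and keep those contained in $G$.

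Any sequence of such tiles has a subsequence along which the parameters, the zoomed positions and the zoomed measures converge. The limit measure gives the limit tile positive mass and gives its boundary no mass. This proves the uniform convergence.

It remains to bound the mass outside the slabs. By Chebyshev's inequality, an element of $\mathcal K$ gives mass at most $CaN^rM/L^2$ to the part of $B(0,\sqrt dN)$ outside the interior of its slab. It gives mass at least $aN^r/C$ to the interior of $B(0,N)$. By the same compactness argument, for large $n$,
$$P(G\setminus\text{slab})\le CML^{-2}P(B(x_G,N\sigma)).$$
These balls have bounded overlap, so the sum over $G$ is at most $\delta$ for large $L$. Every other uncovered point lies outside $E_n$ or near a wall. ∎

The *core* of a tile is the set where all $|u_i|\le(1/2-\delta)L$. Under $U_A$ each coordinate is symmetric and unimodal, so the core has probability at least $1-2d\delta$. Hence, for large $n$, the cores have total mass at least $1-C\delta$.

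### B.2 Bounding the best likelihood

Put $\bar v_i=\max(v_i,1)$. On a tile $A$, define
$$g_A=P(A)\Big(\frac{\sqrt{2\pi}}{L}\Big)^r\prod_{i>r}\bar v_i^{-1/2}e^{-u_i^2/2\bar v_i}.$$
For large $L$ and $n$, we claim that
$$\sup_y\int_A\frac{\kappa_\sigma(x-y)}{g_A(x)}P(dx)\le1+\epsilon.\tag{8}$$
For fixed $L$, the functions $\kappa_\sigma(x-y)P(A)/g_A(x)$ are uniformly bounded and uniformly Lipschitz in $u$. By Lemma 6, we may therefore replace $P(\cdot\mid A)$ with $U_A$ at a cost that vanishes as $n\to\infty$.

The integral then factors over coordinates, and we extend each factor to the whole line. A Lebesgue coordinate contributes 1, as does a coordinate with $v_i\ge1$. A coordinate with $v_i<1$ contributes $e^{(v_i-1)y_i^2/2}\le1$, where $y$ is written in the tile's coordinates. The factor that normalizes the truncated Gaussians tends to 1 as $L\to\infty$, because $v_i\le M$. This proves (8).

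Covering $A$ by balls of radius $\sigma$ and using (8) gives $\int_Ag_A^{-1}dP\le CL^d$. A point $y$ lies in at most one tile, and its distance to every other core is at least $\delta L\sigma$. At most $Cj^d$ tiles come within distance $jL\sigma$ of it. So the other cores together contribute at most
$$CL^d\sum_{j\ge1}j^d\exp\big(-\tfrac12\max(\delta,j-1)^2L^2\big),$$
which is at most $\epsilon$ for large $L$.

Now define $g$ by
$$\frac1{g(x)}=\sum_A\frac{1\{x\in\text{core of }A\}}{g_A(x)}+\frac{\epsilon}{P(S(x))}.$$
The bounds above and (4) give $\sup_yE[\kappa_\sigma(X-y)/g(X)]\le1+C\epsilon$. Thus $E[p_\nu/g]\le1+C\epsilon$ for every $\nu$, and Jensen's inequality yields
$$\mathcal L_\sigma\le E\log g(X)+C\epsilon.\tag{9}$$

It is now enough to build a VAE with two properties:

1. On a subset of the cores with mass at least $1-C\delta$, we have $\mathrm{ELBO}(x)\ge\log g_A(x)-C\epsilon$.
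2. Elsewhere, $\mathrm{ELBO}(x)\ge\log P(S(x))-V(x)$, where $V\ge0$ and $EV^2\le C_\epsilon$.

Indeed, $g\le g_A$ on the cores and $g\le P(S(x))/\epsilon$ everywhere. So (9) and the Cauchy–Schwarz inequality bound the error by $C\epsilon+C_\epsilon\sqrt\delta$. This can be made arbitrarily small.

### B.3 Building the VAE with a learned prior

We first treat one tile, one coordinate at a time, with prior $\mathcal N(0,I)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

*Lebesgue coordinates.* We use the inverse-CDF construction of [3]. Let $J\subset[0,1]$ be an interval with midpoint $j_0$, and decode by $y(z)=L(\Phi(z)-j_0)/|J|$. Encode $u$ by $\mathcal N(\mu,\beta^2)$, where $y(\mu)=u$ and $\beta=|J|/(L\phi(\mu))$. Then
$$\mathcal D[\mathcal N(\mu,\beta^2)\|\mathcal N(0,1)]=\log\frac{L}{|J|\sqrt{2\pi}}+\frac{\beta^2-1}2,\qquad|y(\mu+\beta\xi)-u|\le|\xi|e^{\beta|\mu\xi|}.$$
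If $\mu$ stays bounded, then $\beta\to0$ as $L\to\infty$. The coordinate's contribution to the ELBO is then at least
$$\log\big(|J|\sqrt{2\pi}/L\big)-o(1),\tag{10}$$
uniformly in $J$. For now take $J=[0,1]$. On the core, $\Phi(\mu)\in[\delta,1-\delta]$, so $\mu$ is bounded.

*Coordinates with $v_i>1$.* Decode by $\sqrt{v_i-1}\,z$, and encode by the exact posterior $\mathcal N(\sqrt{v_i-1}\,u_i/v_i,\,1/v_i)$. The contribution is $\log(v_i^{-1/2}e^{-u_i^2/2v_i})$. Clipping the output to $[-L/2,L/2]$ can only increase it.

*Coordinates with $v_i\le1$.* Output zero and use no latent variable. The contribution is $-u_i^2/2$.

At most $k$ latent coordinates are used, and we encode the others by $\mathcal N(0,1)$. The encoder is diagonal and the decoder takes values in the closure of $A$. On the core, the ELBO is at least $\log(g_A/P(A))-\epsilon$ for large $L$.

We also give each grid cell $S$ of positive mass a trivial VAE. Its decoder is a constant point of $S$ and its encoder is $\mathcal N(0,I)$. Its ELBO on $S$ is at least $-d/2$.

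To combine these finitely many VAEs, translate their latent spaces to widely separated centers along the first axis. Use the mixture prior with weight $(1-\epsilon)P(A)$ for each tile and weight $\epsilon P(S)$ for each cell. Normalizing can only increase these weights. Decode each $z$ by the VAE with the nearest center. Encode core points by their tile, and all other points by their cell.

The divergence from the mixture is at most the divergence from one component minus the logarithm of its weight. The decoders and the untranslated encoder parameters are bounded. Hence the loss from landing nearer to another center vanishes uniformly as the separation grows. Properties 1 and 2 follow, and Theorem 1 is proved. ∎

### B.4 Building the VAE with the standard prior

Now assume (3). We pack the pieces side by side along the first latent axis, in an order that keeps nearby codes close in the data space.

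**Lemma 7.** *Consider finitely many disjoint Borel sets $A$ of positive mass and diameter at most $h\le1$, and an interval $I\subset(0,1)$. There are disjoint intervals $J_A\subset I$ of length $|I|P(A)$, and numbers $\Theta_A\ge1$ with*
$$\sum_{A:\,\Theta_A>t}P(A)\le Ct^{-1/3}\qquad(t\ge1),\tag{11}$$
*such that the following holds. Suppose that $f$ takes values in $[-1,2]^d$ and maps $\{\Phi(z_1)\in J_A\}$ into the closure of $A$, for every $A$. Let $x\in A$, and let $j\in J_A$ be at distance at least $\theta|J_A|$ from both endpoints, where $\theta>0$. Then, for all $z$,*
$$|f(z)-x|\le Che^{3\zeta^2},\qquad\zeta=\frac{\Theta_A|\Phi(z_1)-j|}{\theta|J_A|}.\tag{12}$$

*Proof.* Choose a point $x_A$ in each $A$. Put $h_\ell=2^{4^\ell}h$ for $\ell\ge0$, and consider the nested grids of side $h_\ell$ for which $h_\ell<1$. Order the sets so that, for every cube $G$ in these grids, the sets with $x_A\in G$ are consecutive. Lay half-open intervals $J_A$ end to end in this order. The intervals that belong to $G$ then form one interval $J_G$.

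For the level-$\ell$ cube $G$ containing $x_A$, let $D_\ell(A)$ be the distance from the midpoint of $J_A$ to the complement of $J_G$. Define
$$\Theta_A=\max\Big(1,\ \max_{\ell:\,h_\ell<1}\frac{2^\ell|J_A|}{D_\ell(A)}\Big).$$

To prove (12), let $\ell\ge0$ be the least integer with $2^\ell>\zeta$. Then $h_\ell\le2he^{3\zeta^2}$. If $h_\ell\ge1$, the claim follows because $f$ is bounded. Otherwise $|\Phi(z_1)-j|<\theta D_\ell(A)$, which is at most the distance from $j$ to the complement of $J_G$. So $\Phi(z_1)\in J_G$, and $|f(z)-x|\le2h+\sqrt d\,h_\ell$.

To prove (11), fix $\ell$ and $a\in(0,1]$. Work on the event that $X$ belongs to one of the sets, and let $A$ and $G$ be its set and cube. We discard two events.

- The event $D_\ell(A)<a|J_G|$ has probability at most $4a$, because $J_A$ then lies within $2a|J_G|$ of an endpoint of $J_G$.
- The event $|J_G|<a|I|P(B(X,h_\ell))$ has probability at most $Ca$. Indeed, the ball lies in the fivefold enlargement $5G$, so the sets assigned to such a $G$ have total mass less than $aP(5G)$. These enlargements have bounded overlap.

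Outside these events,
$$\frac{2^\ell|J_A|}{D_\ell(A)}\le\frac{2^\ell}{a^2}\cdot\frac{P(B(X,h))}{P(B(X,h_\ell))}.$$
By (3) and Markov's inequality, the right side exceeds $t$ with probability at most $C2^{-\ell(2\gamma-1)}/(a^2t)$. Choose $a^3=2^{-\ell(2\gamma-1)}/t$. The three probabilities then total at most $Ca$. Since $\gamma>1/2$, summing over $\ell$ gives (11). ∎

Apply the lemma twice. For the cells, use $I=(\epsilon,2\epsilon)$ and $h=\sqrt d\,\sigma$. For the tiles, use $I=(2\epsilon,1-\epsilon)$ and $h=\sqrt d\,L\sigma$.

When $\Phi(z_1)\in J_S$, output a fixed point of the cell $S$. When $\Phi(z_1)\in J_A$, use the tile's decoder from B.3, with $J=J_A$ in the first coordinate. This is possible because $r\ge1$. For all other $z$, output 0.

*Property 1.* By (11), tiles with $\Theta_A>\delta^{-3}$ have total mass at most $C\delta$. Encode a core point of any other tile as in B.3. Its first latent coordinate is $z_1=\mu+\beta\xi$, where $|\mu|\le C_\epsilon$ and $\beta\le C_\epsilon|J_A|/L$.

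For $\Phi(z_1)$ to leave $J_A$, we need $|\xi|\ge\delta L/C_\epsilon$. In (12), take $j=\Phi(\mu)$ and $\theta=\delta$. Then $\zeta\le C_\epsilon\delta^{-4}|\xi|/L$, so $6\zeta^2\le\xi^2/4$ for large $L$. The reconstruction loss from leaving $J_A$ is therefore at most
$$CL^2\,E\big[e^{\xi^2/4}1\{|\xi|\ge\delta L/C_\epsilon\}\big],$$
which tends to zero as $L\to\infty$. Since $|J_A|=(1-3\epsilon)P(A)$, the bound (10) and the other contributions in B.3 give Property 1.

*Property 2.* Encode every remaining point by its cell $S$. In the first coordinate use $\mathcal N(\mu,\beta^2)$, where $\Phi(\mu)$ is the midpoint of $J_S$ and $\beta=|J_S|/(10\Theta_S)$. Use $\mathcal N(0,1)$ in the other coordinates.

With $\theta=1/2$ we have $\zeta\le|\xi|/5$, so (12) bounds the reconstruction loss by $C$. The divergence from the prior is at most $\log(\Theta_S/P(S))+C_\epsilon$. Hence Property 2 holds with $V=\log\Theta_S+C_\epsilon$, whose second moment is bounded by (11).

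This proves the "if" part of Theorem 3(a). The "only if" part follows from Theorem 1, because $\Delta_k\le\Delta_k^{\rm std}$.

For boundedness, fix $\epsilon=1/5$ and encode every point by its cell. This does not use local Gaussianity, and it gives $E\,\mathrm{ELBO}\ge E\log P(S(X))-C$. On the other hand, (4) and Jensen's inequality give $\mathcal L_\sigma\le E\log P(S(X))+C$. ∎

## C Proof of the statements about fractals, rectifiability and atoms

**Theorem 2(a).** Suppose that $\Delta(\sigma_n)\to0$ along some $\sigma_n\to0$. By (5), we can choose VAEs and points $x_n$ in the support of $P$ with $\|T_n\eta_n\|\to0$. Regularity bounds $\|T_nP\|$. It also shows that any subsequential limit $m$ satisfies $m(B(0,R))\asymp R^s$.

Lemma 4, with $\tau=1$, gives $m=\int K_y\,\nu(dy)$. Here $\nu(B(0,R))\asymp R^r$ for large $R$, and $r$ is an integer. By the tail bound that follows from (6), for large $R$,
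$$\tfrac12\nu(B(0,R/2))\le m(B(0,R))\le\nu(B(0,2R))+C\|\nu\|.$$
Hence $s=r$, a contradiction. ∎

**Theorem 2(b).** A *tangent measure* of $P$ at $x$ is a nonzero vague limit of positive multiples of $P(x+\rho_i\,\cdot)$, with $\rho_i\to0$. We use the Marstrand–Mattila criterion [14, Theorem 16.7]:

> Let $s$ be a positive integer. Suppose that a Radon measure has positive lower and finite upper $s$-dimensional density almost everywhere. If, at almost every point, every tangent measure is a multiple of Lebesgue measure on an $s$-dimensional linear subspace, then the measure is $s$-rectifiable.

Choose VAEs with noise $2^{-n}$ and summable errors, and let $\eta_n$ be their error measures. By (5), for each $j\ge0$,
$$E\sum_n\|T_{X,2^{-n}}\,\eta_{n+j}\|<\infty.$$
So, for almost every $x$, these norms tend to zero for every $j$. Fix such an $x$ at which the density bounds also hold.

The density bounds show that $\|T_{x,2^{-n}}P\|$ is bounded, and that every subsequential limit $m$ satisfies $m(B(0,R))\asymp R^s$ for all $R>0$. By Lemma 5, $m$ is a generalized Gaussian. Letting $R\to\infty$ shows that it has $r=s$ Lebesgue coordinates, so $s$ is an integer. Letting $R\to0$ shows that its support contains 0 and that its rank is also $s$. Thus $m$ is a multiple of Lebesgue measure on an $s$-dimensional linear subspace.

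Every small radius is within a factor of two of a dyadic one. So every tangent measure at $x$ is a multiple of a dilation of such an $m$, and the criterion applies. ∎

**Theorem 3(b).** Let $x_0$ be an atom, and let $\Pi=\mathcal N(0,I)$. Suppose that some VAEs have bounded error along a sequence $\sigma\to0$.

By Lemma 1, both $D(x_0)$ and $-\log t(x_0)$ are bounded above. The inequality $c(x_0)\le1$ gives $p_{\nu^*}(x_0)\ge P(\{x_0\})$. Hence $\mathrm{ELBO}(x_0)$ is bounded below. Writing $Q=Q_{x_0}$, we obtain
$$\mathcal D[Q\|\Pi]=O(1),\qquad E_Q|f(z)-x_0|^2=O(\sigma^2).$$

If $a_i$ are the eigenvalues of $\Sigma(x_0)$, the first bound says that $|\mu(x_0)|^2+\sum_i(a_i-1-\log a_i)$ is bounded. So the $a_i$ lie in a fixed compact subset of $(0,\infty)$. On that set, $a^{-1}-1+\log a$ is at most a constant times $a-1-\log a$. It follows that $\mathcal D[\Pi\|Q]=O(1)$ too, whatever the latent dimension.

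Choose $\rho>0$ so that $F=\{x:|x-x_0|>2\rho\}$ has positive mass. Let $Z=\{z:|f(z)-x_0|>\rho\}$. Then $Q(Z)\to0$. The data-processing inequality gives
$$\Pi(Z)\log\frac1{Q(Z)}\le\mathcal D[\Pi\|Q]+\log2,$$
so $\Pi(Z)\to0$ as well. Since $c\le1$, the measure $\lambda$ gives bounded mass to each ball of radius $\sigma$. Therefore
$$\int_Ft\,dP=\int\!\!\int_F\kappa_\sigma(x-y)\,\lambda(dx)\,\nu(dy)\le\Pi(Z)+o(1)\to0.$$
By Jensen's inequality, $\int_F(t-1-\log t)\,dP\to\infty$. By Lemma 1, this contradicts the bound on the error. ∎
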